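# How Many Viewpoints Does a Discussion Need? Approximate Moon–Moser Bounds for Voter Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernreiter, Maly, Nardi and Woltran summarize online discussions by small sets of preferred extensions, called viewpoints. We ask how small such a summary can be if every voter only has to be $\alpha$-core-represented. With $m$ arguments, $\Omega(e^{c(\alpha)m})$ viewpoints can be necessary, where $c(\alpha)=\max_{q\ge1/\alpha} D(\alpha\|1/q)/q$, $q$ is an integer and $D$ is binary relative entropy. For $\alpha\ge0.995$ this is optimal up to a polynomial factor. For symmetric frameworks that have sublinear treewidth or exclude a fixed induced minor, we prove, for every $\alpha<1$, an upper bound whose exponent is the same formula with $q$ real. For these frameworks we also match the lower bound's exponent exactly on infinitely many intervals of $\alpha$. For arbitrary frameworks, the exponent is optimal up to a factor $O(\log(e/\alpha))$. The main tool is a sharp inequality on overlaps of independent sets that holds in every graph.

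## 1 Introduction

A summary of an online discussion is useful only if it is short and participants recognize their opinions in it. Bernreiter et al. [2] make this precise by adding approval ballots to an argumentation framework (AF). A summary is a set of preferred extensions, and each voter is scored by the extension closest to her ballot. They observe that everyone can be perfectly *core*-represented, but that the summary may then be very large. They therefore fix the number of viewpoints and optimize representation.

This leaves open how much is gained by giving up perfection. An AF with $m$ arguments has at most $3^{m/3}$ preferred extensions, and disjoint triangles show that perfect representation may require all of them. How many are needed to give everyone 90%, or 50%? The answer limits every voting rule, whatever its running time.

Our contributions are as follows.

- **A lower bound for every rule.** Even average representation $\alpha$ can require $\Omega(e^{c(\alpha)m})$ viewpoints (Theorem 4). With $k\ge2$ viewpoints and $km^2$ voters, the best average can be $O(\sqrt{\ln k/m})$ (Corollary 5).
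- **A sharp overlap inequality.** For every random independent set $B$ of expected size $s$ in an $m$-vertex graph and every $\lambda\ge1$, some independent set $P$ has $\mathbb E\lambda^{|B\cap P|}\ge(1+(\lambda-1)s/m)^s$ (Theorem 6).
- **Tightness for decomposable frameworks.** For symmetric AFs whose bounded-degree induced subgraphs have sublinear treewidth, the exponent is optimal up to rounding $q$. For each $q\ge3$, disjoint $q$-cliques have exactly the worst exponent among these AFs on an interval of $\alpha$ (Theorem 13). For all AFs of sublinear treewidth, the exponent is $(0.1619\ldots+o(1))\alpha^2$ as $\alpha\to0$ (Theorem 14).
- **Tightness for arbitrary frameworks.** The lower bound is optimal up to a polynomial factor for $\alpha\ge0.995$ (Theorem 15). Its exponent is always optimal up to a factor $O(\log(e/\alpha))$ (Proposition 16).

### Related Work

The case $\alpha=1$ is the theorem of Moon and Moser [11], carried over to preferred semantics by Dunne et al. [5]. We know of no earlier extremal bounds for $\alpha<1$. Our lower bound is the sphere-covering bound for $q$-ary codes [3], optimized over $q$. Most of our work goes into showing when no other framework is worse.

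The closest result to Theorem 6 is due to Balogh et al. [1]. They show that Turán graphs maximize the fractional number of cliques needed to cover all $s$-cliques. The limit $\lambda\to\infty$ of our inequality gives their bound without integer rounding, whereas finite $\lambda$ accounts for partial overlaps. Like them, we build on Zykov's symmetrization [12], here in the style of Erdős's proof of Turán's theorem [6].

Branching on high-degree vertices is standard. Theorem 15 starts from the procedure that Kahn and Park [9] use to prove stability of the Moon–Moser bound, and adds a way to preserve defence. Theorem 13 combines branching with separators, as in [10]. Relative entropy also governs exponential-time approximation algorithms [7], which concern running time rather than the size of a summary.

## 2 Preliminaries

#### Argumentation

An AF [4] is a pair $F=(\mathit{Arg},\mathit{Att})$ with $\mathit{Att}\subseteq\mathit{Arg}\times\mathit{Arg}$. Throughout, $m=|\mathit{Arg}|$. A set of arguments is *admissible* if it contains no attack and attacks every attacker of its members. The *preferred extensions*, or *viewpoints*, are the maximal admissible sets. A set is *coherent* if some viewpoint contains it.

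The *conflict graph* $G$ joins two distinct arguments if one attacks the other. The treewidth of $F$ is that of $G$. An AF is *symmetric* if $\mathit{Att}$ is symmetric. In a symmetric AF we may delete all self-attacking arguments, after which the coherent sets are exactly the independent sets of $G$.

#### Representation

Following [2], each voter $i$ submits a nonempty ballot $A(i)\subseteq\mathit{Arg}$, and an *outcome* $\Omega$ is a set of viewpoints. Let $\mu(i)$ be the maximum of $|\pi\cap A(i)|$ over all viewpoints $\pi$. The *representation* of $i$ is $\max_{\pi\in\Omega}|\pi\cap A(i)|/|A(i)|$. Her *core-representation* has $\mu(i)$ as the denominator, and is $1$ if $\mu(i)=0$. The two notions agree on coherent ballots.

**Definition 1.** For $\alpha\in(0,1]$, let $\tau_\alpha(F)$ be the least $k$ such that, for every electorate, some outcome of size at most $k$ gives all voters core-representation at least $\alpha$.

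We say that $P$ *$\alpha$-covers* $B$ if $|P\cap B|\ge\alpha|B|$.

**Observation 1.** $\tau_\alpha(F)$ is the least size of an outcome in which every coherent set is $\alpha$-covered by some viewpoint.

Indeed, every nonempty coherent set is a possible ballot. Conversely, to represent $i$ it suffices to $\alpha$-cover a coherent subset of $A(i)$ of size $\mu(i)$.

**Lemma 2.** If a random viewpoint $\alpha$-covers each coherent set with probability at least $p$, then $\tau_\alpha(F)\le\lceil m/p\rceil$.

*Proof.* After $\lceil m/p\rceil$ independent draws, the expected number of uncovered coherent sets is at most $2^me^{-m}<1$. ∎

#### Exponents

Let $D(\alpha\|\beta)=\alpha\ln\frac\alpha\beta+(1-\alpha)\ln\frac{1-\alpha}{1-\beta}$. We use the standard formula

$$\sup_{\lambda\ge1}\big[\alpha\ln\lambda-\ln(1+(\lambda-1)\beta)\big]=\begin{cases}D(\alpha\|\beta)&\text{if }0<\beta\le\alpha,\\0&\text{if }\alpha\le\beta\le1.\end{cases}\tag{1}$$

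For $\beta<\alpha<1$, the unique maximizer is $\lambda=\frac{\alpha(1-\beta)}{\beta(1-\alpha)}$. Define

$$c(\alpha)=\max_{q\in\mathbb N,\ q\ge1/\alpha}\frac{D(\alpha\|1/q)}q,\qquad c^*(\alpha)=\max_{x\in\mathbb R,\ x\ge1/\alpha}\frac{D(\alpha\|1/x)}x,\qquad c^\circ(\alpha)=\sup_{\lambda>1}\frac{(\lambda^{\alpha/2}-1)^2}{\lambda-1},$$

and let $\kappa=\max_{\lambda>1}\frac{\ln^2\lambda}{4(\lambda-1)}\approx0.1619$.

**Lemma 3.**

(a) For every integer $q\ge3$ there is $\alpha_q\in(1/q,1)$ with $D(\alpha_q\|1/q)=\frac{q\alpha_q-1}{q-1}$. The unique maximizer in $c^*(\alpha_q)$ is $x=q$.

(b) As $\alpha\to0$, we have $c(\alpha)\ge(\kappa-o(1))\alpha^2$ and $c^\circ(\alpha)\le(\kappa+o(1))\alpha^2$.

*Proof.* (a) Fix $\alpha<1$. The derivative of $D(\alpha\|1/x)/x$ has the sign of
$$g(x)=\frac{\alpha x-1}{x-1}-D(\alpha\|1/x).$$
We have $g(1/\alpha)=0$ and $g(x)\to-\infty$. Moreover, $g'(x)$ has the sign of $(1-\alpha)-(1-1/x)^2$, which is first positive and then negative. So $g$ has exactly one zero beyond $1/\alpha$, and this zero is the unique maximizer.

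Now fix $x=q$ and vary $\alpha$. Then $g(q)$ is positive just above $\alpha=1/q$, and equals $1-\ln q<0$ at $\alpha=1$. It therefore vanishes at some $\alpha_q$.

(b) Let $\lambda$ attain $\kappa$ and put $q=\lceil2(\lambda-1)/(\alpha\ln\lambda)\rceil$. By (1),
$$c(\alpha)\ge\frac{\alpha\ln\lambda-(\lambda-1)/q}{q}=(\kappa-o(1))\alpha^2.$$
Since $e^t-1\le te^t$, we have $c^\circ(\alpha)/\alpha^2\le\sup_{\lambda>1}\frac{\lambda^\alpha\ln^2\lambda}{4(\lambda-1)}$. This supremum tends to $\kappa$, because the expression vanishes as $\lambda\to\infty$ uniformly for $\alpha\le1/2$. ∎

## 3 Hard Discussions

Let $F_{q,\ell}$ consist of $\ell$ disjoint groups of $q$ mutually attacking arguments. It models $\ell$ unrelated issues with $q$ positions each.

**Theorem 4.** Fix $\alpha\in(0,1]$. For every $m$, there is a symmetric AF with $m$ arguments and an electorate with coherent ballots such that every outcome of average representation at least $\alpha$ has $\Omega(e^{c(\alpha)m})$ viewpoints.

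*Proof.* Let $q$ attain $c(\alpha)$ and let $\ell=\lfloor m/q\rfloor$. We may assume $\ell\ge1$. Take one voter for each viewpoint of $F_{q,\ell}$, and pad the AF with isolated arguments that nobody approves.

Let $B$ be a uniformly random ballot. For each viewpoint $\pi$, the overlap $|B\cap\pi|$ is binomial with parameters $\ell$ and $1/q$. If $\Omega$ has average representation $a$, then Jensen's inequality gives, for all $\lambda\ge1$,

$$\lambda^{a\ell}\le\mathbb E\max_{\pi\in\Omega}\lambda^{|B\cap\pi|}\le|\Omega|\Big(1+\frac{\lambda-1}q\Big)^{\ell}.\tag{2}$$

For $a\ge\alpha$, formula (1) yields $|\Omega|\ge e^{\ell D(\alpha\|1/q)}$. ∎

The ordered weighted averages in [2] put larger weights on worse-off voters. After normalization they are at most the plain average. Theorem 4 thus applies to the Utilitarian, Harmonic and Egalitarian objectives alike.

**Example 1.** Triangles are the worst case for perfect representation, but not for approximate representation. Already at $\alpha=0.92$, groups of four require a larger exponent. The table gives rounded values. It also shows $c^*$, which will be our upper bound for decomposable frameworks.

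| $\alpha$ | 0.95 | 0.9 | 0.8 | 0.5 |
|---|---|---|---|---|
| best integer $q$ | 3 | 4 | 4 | 8 |
| $e^{c(\alpha)}$ | 1.3344 | 1.2685 | 1.1812 | 1.0530 |
| $e^{c^*(\alpha)}$ | 1.3353 | 1.2699 | 1.1822 | 1.0531 |

Short summaries already fail on electorates of polynomial size.

**Corollary 5.** For all $k\ge2$ and $m\ge1$, there is a symmetric AF with $m$ arguments and $km^2$ voters with coherent ballots in which every outcome of size at most $k$ has average representation at most $7\sqrt{\ln k/m}$.

*Proof.* The bound exceeds $1$ unless $m\ge4$ and $\ln k\le m/4$, so assume both. Use the construction above with $q=\lceil\sqrt{m/\ln k}\rceil$. Taking $\lambda=e$ in (2) gives
$$a\le\frac{\ln k}{\ell}+\frac{e-1}q\le(3+e)\sqrt{\ln k/m}.$$
Now sample $km^2$ voters independently. By Hoeffding's inequality, the average of a fixed outcome rises by more than $1/\sqrt m$ with probability at most $e^{-2km}$. There are at most $2^{km}$ nonempty outcomes of size at most $k$, so some sample avoids all these events. Finally, $3+e+1/\sqrt{\ln2}<7$. ∎

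## 4 Overlaps of Independent Sets

The lower bound rests on the moment generating function in (2). We now show that no graph has smaller overlaps in this sense.

**Theorem 6.** Let $B$ be a random independent set in a graph with $m\ge1$ vertices, and let $s=\mathbb E|B|$. For every $\lambda\ge1$ there is an independent set $P$ with
$$\mathbb E\,\lambda^{|B\cap P|}\ge\Big(1+(\lambda-1)\frac sm\Big)^{s}.$$

The bound is attained when $B$ is a uniformly random viewpoint of $F_{q,\ell}$. Note that $B$ need not be maximal, and that nothing is assumed about the independence number. The proof needs two lemmas, in which $T$ ranges over independent sets.

**Lemma 7.** Let $0<\rho<1$ and $y,b>0$ satisfy $\rho\ln(1+(ky)^{1/\rho})\le bk$ for all integers $k\ge1$. Let $G$ have $m$ vertices, and let weights $w_T\ge0$ satisfy $\sum_{T\subseteq P}w_T\le1$ for every independent set $P$. Then
$$\sum_Tw_T^{1-\rho}y^{|T|}\le e^{bm}.$$

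*Proof.* We use induction on $m$, the case $m=0$ being clear. Choose a vertex $v$ that maximizes $d(v)=\sum_{T\ni v}w_T^{1-\rho}y^{|T|}$. Let $A$ consist of $v$ and its neighbours, and let $k=|A|$.

The sets that meet $A$ contribute at most $\sum_{v'\in A}d(v')\le k\,d(v)$. The independent sets containing $v$ are exactly the sets $T\cup\{v\}$ with $T\cap A=\emptyset$. Hence, by Hölder's inequality,

$$\begin{aligned}\sum_Tw_T^{1-\rho}y^{|T|}&\le\sum_{T\cap A=\emptyset}y^{|T|}\big(w_T^{1-\rho}+ky\,w_{T\cup\{v\}}^{1-\rho}\big)\\&\le\big(1+(ky)^{1/\rho}\big)^\rho\sum_{T\cap A=\emptyset}y^{|T|}\big(w_T+w_{T\cup\{v\}}\big)^{1-\rho}.\end{aligned}$$

The weights $w_T+w_{T\cup\{v\}}$ satisfy the hypothesis in $G-A$, because $P\cup\{v\}$ is independent whenever $P$ is independent in $G-A$. So the right side is at most $e^{bk}e^{b(m-k)}$. ∎

For $u>0$ and $0<\rho<1$, put
$$\varphi(x)=\frac{\ln(1+ux^{1/\rho})}{x}\qquad(x>0).$$
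With $t=ux^{1/\rho}$, the sign of $\varphi'(x)$ is that of $1/\rho-(1+t)\ln(1+t)/t$. The subtracted term increases strictly from $1$ to $\infty$. Thus $\varphi$ first increases strictly and then decreases strictly. Its peak is at $x=1$ exactly when

$$\rho\ln(1+u)=\frac u{1+u}.\tag{3}$$

**Lemma 8.** Let $q,u>0$ and $0<\rho<1$ be reals such that $\varphi(k/q)\le\varphi(1)$ for all integers $k\ge1$. Let $\lambda=1+qu$, and let $B,s,m$ be as in Theorem 6. Then some independent set $P$ satisfies
$$\mathbb E\,\lambda^{|B\cap P|}\ge(1+u)^{(1+\rho)s-\rho m/q}.$$

*Proof.* Put $z=\lambda-1$, $M_T=\Pr[T\subseteq B]$ and $\Phi=\max_P\mathbb E\lambda^{|B\cap P|}$. Expanding $(1+z)^{|B\cap P|}$ gives $\sum_{T\subseteq P}z^{|T|}M_T\le\Phi$ for every independent set $P$. Averaging this over an independent copy $P$ of $B$ gives

$$\sum_Tz^{|T|}M_T^2\le\Phi.\tag{4}$$

Apply Lemma 7 with $w_T=z^{|T|}M_T/\Phi$, $y=u^\rho/q$ and $b=\rho\ln(1+u)/q$. Its condition on $k$ is precisely $\varphi(k/q)\le\varphi(1)$. We obtain

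$$\sum_T\big(z^{|T|}M_T\big)^{1-\rho}y^{|T|}\le\Phi^{1-\rho}(1+u)^{\rho m/q}.\tag{5}$$

Since $zy=u^{1+\rho}$, we have
$$\big(u^{|T|}M_T\big)^{1+\rho}=\big(z^{|T|}M_T^2\big)^\rho\cdot\big(z^{|T|}M_T\big)^{1-\rho}y^{|T|}.$$
Hölder's inequality with (4) and (5) now gives
$$\Big(\sum_Tu^{|T|}M_T\Big)^{1+\rho}\le\Phi^\rho\,\Phi^{1-\rho}(1+u)^{\rho m/q}.$$
Finally, $\sum_Tu^{|T|}M_T=\mathbb E(1+u)^{|B|}\ge(1+u)^s$ by Jensen's inequality. ∎

*Proof of Theorem 6.* We may assume $s>0$ and $\lambda>1$. Take $q=m/s$ and $u=(\lambda-1)/q$, and define $\rho\in(0,1)$ by (3). Then $\varphi$ peaks at $1$, so Lemma 8 applies. Its exponent equals $s$. ∎

We will use the inequality in the following form.

**Definition 2.** A nonempty downward-closed family $\mathcal K$ of subsets of $V$ is *$(\alpha,c)$-compressible* if the following holds. For every $s$, every random $s$-element member $B$ of $\mathcal K$ and every $\lambda\ge1$, some $P\in\mathcal K$ satisfies $\mathbb E\lambda^{|B\cap P|-\alpha s}\ge e^{-c|V|}$.

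**Proposition 9.** Let $0<\alpha<1$.

(a) The independent sets of every graph are $(\alpha,c^*(\alpha))$-compressible.

(b) For every integer $q\ge3$ there is an open interval $I_q\ni\alpha_q$ such that, for $\alpha\in I_q$, the independent sets of every graph are $(\alpha,D(\alpha\|1/q)/q)$-compressible.

(c) Every nonempty downward-closed family is $(\alpha,c^\circ(\alpha))$-compressible.

*Proof.* (a) By Theorem 6, the required inequality holds at a given $\lambda$ with $c$ equal to
$$\Psi(\alpha,\lambda)=\max_{0\le\beta\le1}\beta\big[\alpha\ln\lambda-\ln(1+(\lambda-1)\beta)\big].$$
By (1), $\Psi(\alpha,\lambda)\le c^*(\alpha)$.

(b) By (1) and Lemma 3(a), $\Psi(\alpha_q,\cdot)$ attains its maximum $D(\alpha_q\|1/q)/q$ only at $\lambda_q=\alpha_q(q-1)/(1-\alpha_q)$. The function $\Psi$ is continuous. Also $\Psi(\alpha,\lambda)\le\lambda^{\alpha-1}/e$, because $1+(\lambda-1)\beta\ge\lambda\beta$. Hence, for any neighbourhood $\Lambda$ of $\lambda_q$ and all $\alpha$ close enough to $\alpha_q$, we have $\Psi(\alpha,\lambda)\le D(\alpha\|1/q)/q$ for all $\lambda\notin\Lambda$.

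For $\lambda\in\Lambda$, put $u=(\lambda-1)/q$ and define $\rho$ by $(1+\rho)\ln(1+u)=\alpha\ln\lambda$. At $(\alpha_q,\lambda_q)$ we have
$$\rho\ln(1+u)=D(\alpha_q\|1/q)=\frac{q\alpha_q-1}{q-1}=\frac u{1+u},$$
which is (3). So at this point $0<\rho<1$ and $\varphi(1\pm1/q)<\varphi(1)$. These strict inequalities persist if $\Lambda$ and $I_q$ are small enough. By unimodality, they imply $\varphi(k/q)\le\varphi(1)$ for all integers $k\ge1$. Lemma 8 and (1) then give
$$\max_P\mathbb E\lambda^{|B\cap P|-\alpha s}\ge(1+u)^{-\rho|V|/q}\ge e^{-|V|D(\alpha\|1/q)/q}.$$

(c) Assume $\lambda>1$, and put $z=\lambda-1$ and $u=\lambda^{\alpha/2}-1$. Inequality (4) holds for any family, with $\Phi$ the maximum over $P\in\mathcal K$. By Cauchy–Schwarz,
$$\lambda^{\alpha s}=\Big(\sum_{T\subseteq V}u^{|T|}M_T\Big)^2\le\Phi\,(1+u^2/z)^{|V|}\le\Phi\,e^{c^\circ(\alpha)|V|}.\qquad∎$$

## 5 Decomposable Frameworks

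A large exponential moment might come from a few very large overlaps, whereas we need many overlaps of size $\alpha s$. This difficulty disappears when the framework splits into many parts, because large and small overlaps can then be balanced across the parts. In this section $\alpha\in(0,1)$ is fixed, and hidden constants may depend on it.

**Lemma 10.** Let $V_1,\dots,V_r$ be disjoint sets of size at most $L$, where $L\le m$ and $m\ge2$. Let $\mathcal K_i$ be an $(\alpha,c)$-compressible family on $V_i$, with $c\ge0$. Then there is a random set $P=\bigcup_iP_i$ with $P_i\in\mathcal K_i$ that $\alpha$-covers each set $B=\bigcup_iB_i$ with $B_i\in\mathcal K_i$ with probability at least
$$\exp\Big(-c\sum_i|V_i|-L-O(r\log m)\Big).$$

*Proof.* By the minimax theorem, for all $i$, $s$ and $t\ge0$ there is a distribution of $P_i$ on $\mathcal K_i$ such that $\mathbb Ee^{t(|B_i\cap P_i|-\alpha s)}\ge e^{-c|V_i|}$ for every $s$-element $B_i\in\mathcal K_i$. Take these distributions for all $s\le m$ and all multiples $t$ of $1/m$ in $[0,m/(1-\alpha)]$, and add the uniform distribution on $\mathcal K_i$. Draw $P_i$ from the uniform mixture of these $O(m^3)$ distributions, independently for each $i$.

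Fix $B$. Put $s_i=|B_i|$ and $f_i(x)=-\ln\Pr[|B_i\cap P_i|=x]$ for the values $x$ of positive probability. The uniform component gives $f_i(s_i)\le L+O(\log m)$. We claim that, for every $t\ge0$,

$$\min_x\big[f_i(x)-t(x-\alpha s_i)\big]\le c|V_i|+O(\log m).\tag{6}$$

For $t\le m/(1-\alpha)$, round $t$ down to the grid, which changes $t(x-\alpha s_i)$ by at most $1$. Then take the largest of the at most $m+1$ terms in the expectation. For larger $t$, take $x=s_i$; if $s_i=0$, note that $f_i(0)=0$.

Now consider the linear program that chooses a probability distribution $\delta_i$ on the values $x$ for each $i$, in order to
$$\text{minimize }\sum_{i,x}\delta_i(x)f_i(x)\quad\text{subject to}\quad\sum_{i,x}\delta_i(x)(x-\alpha s_i)\ge0.$$
It is feasible. By duality, its value is the maximum over $t\ge0$ of the sum over $i$ of the left sides of (6). So its value is at most $c\sum_i|V_i|+O(r\log m)$.

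The program has $r+1$ constraints besides nonnegativity. In an optimal basic solution, all but at most one of the $\delta_i$ are therefore point masses. Replace the exceptional one by the point mass at $s_i$. This preserves feasibility and costs at most $L+O(\log m)$. We obtain values $x_i$ with $\sum_ix_i\ge\alpha|B|$. They occur simultaneously with probability $e^{-\sum_if_i(x_i)}$, which is as large as claimed. ∎

Two standard tools produce the parts.

**Lemma 11.** Let $a,b>0$ and an integer $\Delta\ge1$ satisfy $e^{-a}+e^{-b-\Delta a}\le1$. For every graph $G$, there is a random partition $(S,R,U)$ of its vertices with the following properties.

- $S$ is independent and has no neighbours in $U$, and $G[U]$ has maximum degree less than $\Delta$.
- For every independent set $E$, there is a partition with $S\subseteq E\subseteq S\cup U$ that occurs with probability at least $e^{-b|S|-a|R|}$.

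*Proof.* Start with all vertices in $U$. While $G[U]$ has a vertex of degree at least $\Delta$, let $v$ be the first one. With probability $e^{-a}$, move $v$ to $R$. Otherwise, move $v$ to $S$ and its neighbours in $U$ to $R$. The second option has probability at least $e^{-b-\Delta a}$. For a given $E$, consider the run that takes the second option exactly when $v\in E$. ∎

**Lemma 12.** Let a graph have at most $m$ vertices and treewidth at most $w$, and let $L=\lceil\sqrt{(w+1)m}\,\rceil$. Its vertices can be partitioned into a set $X$ with $|X|\le L$ and $O(\sqrt m)$ blocks of size at most $L$, with no edges between different blocks.

*Proof.* Root a tree decomposition. While more than $L$ vertices remain, take a lowest node whose subtree contains more than $L$ of them. Put the remaining vertices of its bag into $X$, and remove all vertices of the subtree. There are at most $m/L$ rounds, so $|X|\le L$. All components left after deleting $X$ have size at most $L$. Merge them until at most one block has size at most $L/2$. ∎

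**Definition 3.** A class of AFs is *decomposable* if, for each fixed $\Delta$, all induced subgraphs of maximum degree less than $\Delta$ in the conflict graphs of its $m$-argument members have treewidth $o(m)$.

**Example 2.** Every class of treewidth $o(m)$ is decomposable. So is every class whose conflict graphs exclude a fixed graph $H$ as an induced minor. Indeed, Korhonen and Lokshtanov [10] show that every such graph $G$ has a balanced separator of size $O_H(\sqrt{|E(G)|})$. For bounded degree, this gives treewidth $O(\sqrt m)$. Chordal graphs are the case $H=C_4$, and they include the instances of Theorem 4.

**Theorem 13.** Fix $\alpha\in(0,1)$ and a decomposable class of symmetric AFs. Its members satisfy
$$\tau_\alpha(F)\le e^{(c^*(\alpha)+o(1))m}.$$
If $\alpha\in I_q$ for an integer $q\ge3$, then $c^*(\alpha)$ can be replaced by $D(\alpha\|1/q)/q$. This exponent is attained by the frameworks $F_{q,\ell}$.

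*Proof.* Let $c$ be the exponent in question. Choose $\Delta$ with $e^{-c}+e^{-(\Delta+1)c}\le1$. We draw a viewpoint as follows.

1. Draw $(S,R,U)$ by Lemma 11 with $a=b=c$.
2. Split $U$ into $X$ and blocks $V_i$ by Lemma 12. Here $L=o(m)$.
3. Draw a uniformly random independent subset $Y$ of $X$.
4. Let $\mathcal K_i$ be the family of independent subsets of $V_i$ with no neighbour in $Y$. Draw $P$ by Lemma 10, which applies by Proposition 9.
5. Extend the independent set $S\cup Y\cup P$ to a viewpoint.

Fix a coherent set $B$. With probability at least $e^{-c(m-|U|)}$, the first step gives the partition that Lemma 11 provides for $B$. With probability at least $2^{-L}$, the third step gives $Y=B\cap X$. In that case $B\cap V_i\in\mathcal K_i$ for all $i$. So $P$ $\alpha$-covers $B\setminus(S\cup Y)$ with probability at least $e^{-c|U|-o(m)}$.

Altogether, $B$ is $\alpha$-covered with probability at least $e^{-cm-o(m)}$, and Lemma 2 applies. The last claim follows from (2). ∎

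With one-way attacks, arguments must also be defended across the separator. Even so, Theorem 4 has the right leading constant as $\alpha\to0$ when the treewidth is sublinear.

**Theorem 14.** Fix $\alpha\in(0,1)$ and a class of AFs, not necessarily symmetric, of treewidth $o(m)$. Its members satisfy $\tau_\alpha(F)\le e^{(c^\circ(\alpha)+o(1))m}$. Thus, if the class contains all $F_{q,\ell}$, its worst-case exponent is $(\kappa+o(1))\alpha^2$ as $\alpha\to0$.

*Proof.* Take $X$ and blocks $V_1,\dots,V_r$ from Lemma 12. For an admissible set $E$, let $O$ be the set of arguments in $X$ that $E$ attacks. Choose one attacker in $E$ for each of them, and let $W$ be the set of chosen attackers. Call $(E\cap X,O,W)$ the *signature* of $E$. Since $|X|=o(m)$, there are $e^{o(m)}$ signatures.

Suppose that $E_1,\dots,E_r$ share the signature $(Y,O,W)$. We claim that $E^*=Y\cup\bigcup_i(E_i\cap V_i)$ is admissible. Every attack lies within some set $X\cup V_i$, and on this set $E^*$ agrees with $E_i$. Hence $E^*$ contains no attack.

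Let $y$ attack $x\in E^*$, and choose $i$ with $x,y\in X\cup V_i$. Then $E_i$ attacks $y$. If $y\in X$, then $y\in O$, so $W\subseteq E^*$ attacks $y$. If $y\in V_i$, then its attacker in $E_i$ lies in $X\cup V_i$ and thus in $E^*$. This proves the claim.

Now draw a signature uniformly among those that occur. Let $\mathcal K_i$ consist of all subsets of the sets $E\cap V_i$ with $E$ of that signature. Draw $P$ by Lemma 10 and Proposition 9(c). By the claim, $Y\cup P$ extends to a viewpoint.

A coherent set $B$ lies in an admissible set $E$, whose signature is drawn with probability $e^{-o(m)}$. So $B$ is $\alpha$-covered with probability at least $e^{-c^\circ(\alpha)m-o(m)}$, and Lemma 2 applies. The last sentence follows from (2) and Lemma 3(b). ∎

## 6 Arbitrary Frameworks

We now drop all structural assumptions. For $\alpha$ close to $1$, Theorem 4 remains exact. The obstacle is that losing one argument can leave many others undefended. We avoid this by making no errors on a small set of defenders.

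**Theorem 15.** Fix $\alpha\in[0.995,1]$. Every AF with $m\ge2$ arguments satisfies
$$\tau_\alpha(F)\le m^{O(1)}e^{mD(\alpha\|1/3)/3}.$$
Hence Theorem 4 is optimal up to a polynomial factor in this range.

*Proof.* Put $c=D(\alpha\|1/3)/3$ and $\eta=\ln3-3c$. On the given range, $0\le\eta<0.035$. Hence $c>0.354>\frac12\ln2$ and $a:=c-\eta>0.319$. Since $e^{-0.319}+e^{-0.354-3\cdot0.319}<0.997$, Lemma 11 applies with this $a$, with $b=c$ and with $\Delta=3$.

Draw $(S,R,U)$ accordingly. The graph $G[U]$ has maximum degree at most two. It therefore consists of $t$ triangle components and a triangle-free part $G[U']$. By the theorem of Hujter and Tuza [8], a triangle-free graph on $n$ vertices has at most $2^{n/2}$ maximal independent sets. So $G[U']$ has at most $e^{c|U'|}$ of them.

Draw one of these sets, $J$, uniformly at random. Independently, draw a uniformly random vertex from each triangle. Let $I$ consist of $S$, $J$ and the drawn vertices. As $I$ is independent, the union of all admissible subsets of $I$ is admissible. Output a viewpoint containing this union.

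Fix a coherent set $B$ and an admissible set $E\supseteq B$. Consider the partition that Lemma 11 provides for $E$. For every $y\in R$ that $E$ attacks, fix one attacker of $y$ in $E$. Call a triangle *protected* if it contains a fixed attacker. There are $t_0\le|R|$ protected triangles. Let $t_1$ be the number of unprotected triangles that meet $B$. Consider three events:

1. $J\supseteq E\cap U'$.
2. In every protected triangle, the vertex of $E$ is drawn.
3. In at least $\alpha t_1$ of the unprotected triangles that meet $B$, the vertex of $B$ is drawn.

Given the partition, these events are independent. The first has probability at least $e^{-c|U'|}$. The second has probability $3^{-t_0}=e^{-(3c+\eta)t_0}$. By Stirling's formula, the third has probability at least $m^{-O(1)}e^{-3ct_1}$. Including the choice of the partition, the total probability is at least
$$m^{-O(1)}\,e^{-c|S|-(c-\eta)|R|}\;e^{-c|U'|-3ct-\eta|R|}=m^{-O(1)}e^{-cm}.$$

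When all three events occur, $E'=E\cap I$ $\alpha$-covers $B$. By Lemma 2, it remains to show that $E'$ is admissible. It contains no attack. Let $y$ attack $x\in E'$. Then $E$ attacks $y$, and $y\notin E$, so $y\notin S$. There are three cases.

- If $y\in R$, its fixed attacker lies in $S$, in $U'$ or in a protected triangle. It therefore belongs to $E'$.
- If $y\in U'$, its attacker in $E$ lies in $U'$, because $E\subseteq S\cup U$ and $S$ has no neighbours in $U$. So this attacker belongs to $E'$.
- If $y$ lies in a triangle, then for the same reason $x$ and the attacker of $y$ in $E$ both lie in that triangle. Since $E$ is independent, they coincide.

Thus $E'$ attacks $y$ in every case. ∎

For the remaining values of $\alpha$, a classical packing argument loses only a logarithmic factor in the exponent.

**Proposition 16.** For every $\alpha\in(0,1]$ and every AF with $m\ge1$ arguments,
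$$\tau_\alpha(F)\le em^2\exp\big(\alpha^2\ln(e/\alpha)\,m\big).$$

*Proof.* For each $s\in\{1,\dots,m\}$, take a maximal family $\mathcal B_s$ of coherent $s$-sets whose pairwise intersections are smaller than $\alpha s$. Extend each member to a viewpoint. By maximality, these viewpoints $\alpha$-cover all coherent sets.

If $s\ge\alpha m$, the vectors $\mathbf 1_B-\frac sm\mathbf 1$ with $B\in\mathcal B_s$ have pairwise negative inner products. They lie in a space of dimension $m-1$, so $|\mathcal B_s|\le m$.

If $s<\alpha m$, put $j=\lceil\alpha s\rceil$. No $j$-set lies in two members, so
$$|\mathcal B_s|\le\binom mj\Big/\binom sj\le\Big(\frac{em}s\Big)^{j}\le em\,\exp\big(\alpha^2\ln(e/\alpha)\,m\big).$$
The last step uses that $s\ln(em/s)$ increases for $s\le m$. Summing over $s$ completes the proof. ∎

The function $c$ is positive and nondecreasing, so Lemma 3(b) gives $c(\alpha)=\Omega(\alpha^2)$ on $(0,1]$. The exponents in Theorem 4 and Proposition 16 thus differ by a factor $O(\log(e/\alpha))$.

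## 7 Conclusion

**Summary.** Relaxing perfect representation lowers the base of the exponential, but for no fixed $\alpha>0$ does it guarantee short summaries. Unrelated issues with $q$ positions each force $\Omega(e^{c(\alpha)m})$ viewpoints under every rule. For $\alpha\ge0.995$, no framework is worse by more than a polynomial factor. Among decomposable symmetric frameworks, the exponent is optimal up to rounding $q$, and exactly optimal on an interval for each $q\ge3$.

**Future Work.** We have not determined the exponent for arbitrary frameworks when $\alpha<0.995$, nor removed the rounding outside the intervals $I_q$. It is natural to ask whether $c(\alpha)$ is always the answer.

A much stronger lower bound would have consequences for coding theory. If $\tau_\alpha(F)\ge e^{Km}$, then one of the families $\mathcal B_s$ yields $e^{Km}/m$ unit vectors in $\mathbb R^m$ with pairwise inner products below $\alpha$. The classical Chabauty–Shannon–Wyner construction of spherical codes has exponent $-\frac12\ln(1-\alpha^2)\sim\alpha^2/2$. Replacing $\kappa$ by a constant above $1/2$ would therefore improve that construction exponentially.
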